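\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\At}{\tilde{\mathbf{A}}}
\newcommand{\Xt}{\tilde{\mathbf{X}}}
\newcommand{\Xb}{\overline{\mathbf{X}}}
\newcommand{\Yh}{\widehat{Y}}
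\newcommand{\cU}{\mathcal{U}}
\newcommand{\oo}{\texttt{OmniMatch}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of asymptotically perfect seeded graph matching without edge correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We give a short, self-contained proof of the theorem of Qi, Andersson, Viechnicki and Lyzinski that the \oo{} algorithm perfectly aligns conditionally independent $d$-dimensional Random Dot Product Graphs.
The proof rests on the inequalities of Hoeffding and Weyl and on two matrix identities.
It needs no two-to-infinity bound, no eigenvector or least-squares perturbation theory, and no orthogonal alignment.
It also gives more than the original theorem.
With $s$ seeds and $u$ unseeded vertices the failure probability is $O(u^2s^{-d/2})$, with explicit constants and no logarithmic factors, and the edge probabilities need not be bounded away from $0$ and $1$.
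\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:intro}

Several networks are often recorded on a single set of entities, as with repeated scans of a brain or the accounts of one population on different social platforms.
To compare such networks vertex by vertex one must know which vertices correspond.
Seeded graph matching is the task of completing this correspondence when only part of it, the seeds, is given.

Most guarantees for the task assume that corresponding edges are correlated.
Qi, Andersson, Viechnicki and Lyzinski \cite{qi} showed that shared latent positions can be enough.
Their algorithm, \oo, computes a joint spectral embedding of the $s$ seeds, places each of the other $u$ vertices by least squares, and matches the resulting point clouds.
By their main theorem \cite[Theorem 1]{qi}, in $d$-dimensional Random Dot Product Graphs it recovers the whole correspondence with probability tending to one when $u=O(s^\alpha)$ and $\alpha<\min(2,d/4)$.

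The proof in \cite{qi} is the only earlier one known to us.
It imports the two-to-infinity bound for the omnibus embedding from \cite{omni} and a bound on a residual angle from \cite{oos}.
It then derives a non-asymptotic form of a least-squares perturbation theorem of \cite{gvl} by a second-order Taylor expansion.
This compares each embedded vertex with an oracle estimator, which is analyzed in turn.

We show that all of these steps can be omitted.
An unseeded vertex is embedded using edges that play no part in embedding the seeds, so spectral norm control of the seed embedding suffices.
Moreover, matching does not require the latent positions up to a rotation.
Any linear image will do, provided that it is the same for all graphs and does not shrink distances much.
Such a linear map can be written down explicitly, and its two required properties are the two identities in Eq.~\ref{eq:key}.

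Sections \ref{sec:rdpg} and \ref{sec:match} describe the model and the earlier ideas on which we draw.
Section \ref{sec:omni} recalls the algorithm, states our bound, and deduces the theorem of \cite{qi} from it.
Section \ref{sec:disc} comments on the scope of the argument, and the Appendix contains the complete proof.

\vspace{3mm}
\noindent\textbf{Notation:}
Let $[n]=\{1,\dots,n\}$, let $\vec 1_m\in\R^m$ be the all-ones vector, and let $\Pi_u$ be the set of $u\times u$ permutation matrices.
Vectors carry the Euclidean norm and matrices the spectral norm, both written $\|\cdot\|$.
The $k$-th largest eigenvalue and singular value are $\lambda_k(\cdot)$ and $\sigma_k(\cdot)$.
If $\bZ$ has $d$ linearly independent columns, then $\bZ^\dagger=(\bZ^T\bZ)^{-1}\bZ^T$, so that $\bZ^\dagger\bZ=\bI_d$ and $\|\bZ^\dagger\|=1/\sigma_d(\bZ)$.

\subsection{Random Graph Models and Joint Graph Embeddings}\label{sec:rdpg}

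The model is the multiple-graph version \cite{omni} of the Random Dot Product Graph of \cite{young}.

\begin{defn}[Joint Random Dot Product Graph]
Let $F$ be a distribution on $\R^d$ with $x^Ty\in[0,1]$ for all $x,y\in\mathrm{supp}(F)$.
Draw latent positions $X_1,\dots,X_n$ independently from $F$.
Given these, draw independent variables $A^{(i)}_{ab}\sim\mathrm{Bernoulli}(X_a^TX_b)$ for $i\in[m]$ and $a<b$.
The resulting symmetric matrices $\bA^{(1)},\dots,\bA^{(m)}$, with zero diagonals, are said to follow $\mathrm{JRDPG}(F,n,m)$.
\end{defn}

Aligned graphs are embedded together by applying the adjacency spectral embedding of \cite{ase} to one block matrix.

\begin{defn}[Omnibus embedding \cite{omni}]
Given $s\times s$ adjacency matrices $\At^{(1)},\dots,\At^{(m)}$, let $\bM\in\R^{ms\times ms}$ have $(i,j)$ block $(\At^{(i)}+\At^{(j)})/2$.
Their omnibus embedding is $\bZ=US^{1/2}\in\R^{ms\times d}$, where the diagonal matrix $S$ holds the $d$ largest eigenvalues of $|\bM|=(\bM^2)^{1/2}$ and $U$ holds corresponding orthonormal eigenvectors.
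The consecutive $s\times d$ blocks of $\bZ$ are denoted $\bZ_1,\dots,\bZ_m$.
\end{defn}

The closest precedents for our treatment of the embedding concern a single graph.
Tang, Sussman and Priebe \cite[Appendix A]{tsp} show that two rank-$d$ Gram matrices that are close in spectral norm have factors that are close up to an orthogonal matrix.
Lemma \ref{lem:alg} below is a variant of that principle in which orthogonality is given up.
Tang, Park and Priebe \cite{tpp} study the least-squares out-of-sample embedding as a pseudoinverse applied to a fresh Bernoulli vector, which they split into its mean and its fluctuation.
We use the same split; see \cite{oos} for limit theorems for this embedding.

\subsection{Alignment and matching}\label{sec:match}

For seeded matching in the presence of edge correlation, see for example \cite{lfp,fn}.
Unseeded matching from latent geometry has been studied for complete weighted graphs \cite{wwxy} and for high-dimensional random geometric graphs \cite{hjll}.

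Once the vertices are embedded, our problem resembles that of matching $u$ random points in $\R^d$ to copies perturbed by noise of size $\sigma$.
In the Gaussian case with $d$ fixed, Kunisky and Niles-Weed \cite{knw} prove that linear assignment is exact with high probability when $u^2\sigma^d\to0$.
Schwengber and Oliveira \cite{so} obtain $O(u^2\sigma^d)$ expected errors for much more general distributions, by a nearest-neighbor rule that needs only a $d$-th moment of the noise.
Our last step combines this $d$-th moment idea with the union bound over close pairs used in \cite{qi}.
Here $\sigma$ is of order $s^{-1/2}$, and the noise at a vertex depends on the position of that vertex.

\section{OmniMatch}\label{sec:omni}

Let $\bA^{(1)},\dots,\bA^{(m)}$ follow $\mathrm{JRDPG}(F,s+u,m)$, with $u\ge1$.
The vertices in $[s]$ are the seeds, and $\cU$ is the set of the other $u$ vertices.
For unknown $\bQ^{(1)},\dots,\bQ^{(m)}\in\Pi_u$ we observe
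\[
\bB^{(i)}=(\bI_s\oplus\bQ^{(i)})\bA^{(i)}(\bI_s\oplus\bQ^{(i)})^T
=\begin{bmatrix}\At^{(i)}&\bB^{(i)}_{12}\\ \bB^{(i)}_{21}&\bB^{(i)}_{22}\end{bmatrix},
\]
where $\At^{(i)}$ is the subgraph on the seeds.
The theorem of \cite{qi} concerns the following form of \oo{} (the case $\lambda=0$ in that paper).
\begin{itemize}
\item[i.] Compute the omnibus embedding $\bZ$ of $\At^{(1)},\dots,\At^{(m)}$.
\item[ii.] Embed the unseeded vertices of graph $i$ by least squares, as the columns of $\bZ_i^\dagger\bB^{(i)}_{12}$.
\item[iii.] Let $\bC^{(i,j)}_{a,b}$ be the squared distance between the $a$-th of these points for graph $i$ and the $b$-th for graph $j$.
\item[iv.] Match graphs $i$ and $j$ by minimizing $\tr(\bC^{(i,j)}\bQ)$ over $\bQ\in\Pi_u$.
\end{itemize}
We say that \oo{} \emph{succeeds} if every $\bZ_i$ has rank $d$ and
\begin{equation}\label{eq:success}
\argmin_{\bQ\in\Pi_u}\tr(\bC^{(i,j)}\bQ)=\{\bQ^{(j)}(\bQ^{(i)})^T\}\qquad\text{for all }i,j\in[m].
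\end{equation}

\subsection{Theoretical analysis}\label{sec:theory}

We need only parts ii and iii of \cite[Assumption 1]{qi}.

\begin{assu}\label{ass}
The distribution $F$ has the following two properties.
\begin{itemize}
\item[i.] The smallest eigenvalue $\kappa$ of $\EE(X_1X_1^T)$ is positive.
\item[ii.] For some constant $c_d$, we have $\PP(\|X_1-x\|\le r)\le c_dr^d$ for all $x\in\mathrm{supp}(F)$ and $r\ge0$.
\end{itemize}
\end{assu}

\noindent Every latent position has norm at most $1$, so taking a trace gives $\kappa\le1/d$.
Let $\Xt\in\R^{s\times d}$ have the latent positions of the seeds as its rows, and let $\Xb=\vec1_m\otimes\Xt$ consist of $m$ stacked copies of $\Xt$.
The first lemma records two standard concentration bounds for the seeds.

\begin{lemma}\label{lem:seed}
With probability at least $1-2\cdot9^de^{-\kappa^2s/8}-me^{-s}$,
\begin{equation}\label{eq:good}
\sigma_d(\Xt)^2\ge\kappa s/2\qquad\text{and}\qquad\|\At^{(i)}-\Xt\Xt^T\|\le5\sqrt s\quad\text{for all }i\in[m].
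\end{equation}
\end{lemma}

\noindent The second lemma is deterministic.
It supplies the linear map shared by all $m$ graphs.

\begin{lemma}\label{lem:alg}
If Eq.~\ref{eq:good} holds and $s\ge(40m/\kappa)^2$, then $\sigma_d(\bZ_i)^2\ge\kappa s/4$ for all $i\in[m]$, and there is a matrix $\bR\in\R^{d\times d}$ with
\[
\|\bZ\bR-\Xb\|\le15\sqrt{m/\kappa}\qquad\text{and}\qquad\sigma_d(\bR)^2\ge1/2.
\]
\end{lemma}

\noindent The two lemmas lead to the main result.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, if $s\ge(40m/\kappa)^2$, then \oo{} succeeds with probability at least
\begin{equation}\label{eq:main}
1-c_d\,u^2\left(\frac{200}{\kappa}\sqrt{\frac{dm}{s}}\right)^{d}-2\cdot9^de^{-\kappa^2s/8}-me^{-s}.
\end{equation}
\end{theorem}

\noindent This contains the theorem of \cite{qi}, whatever values the constants in that theorem take.

\begin{cor}[Theorem 1 in \cite{qi}]\label{cor}
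Let Assumption \ref{ass} hold and fix any $C,D,D'>0$.
There is an integer $\mathfrak s''$, depending only on these constants and on $F$ and $m$, such that for all $s\ge\mathfrak s''$ and $u\ge1$, \oo{} succeeds with probability at least
\[
1-Cc_d10^dD^dm^{d/2}u^2\frac{\log^{2d}(ms)}{s^{d/2}}-D'mus^{-2}.
\]
\end{cor}

\begin{proof}
Take $s\ge(40m/\kappa)^2$ so large that $10\,C^{1/d}D\log^2(ms)\ge200\sqrt d/\kappa$ and the two exponential terms in Eq.~\ref{eq:main} sum to at most $D's^{-2}$.
\end{proof}

\begin{rem}
For fixed $F$ and $m$, Theorem \ref{thm:main} gives perfect matching with probability tending to one whenever $u=o(s^{d/4})$.
In particular, the restriction $\alpha<2$ in \cite{qi} is unnecessary.
\end{rem}

\begin{rem}
Part i of \cite[Assumption 1]{qi} requires $\delta\le x^Ty\le1-\delta$ on the support of $F$, for some $\delta>0$.
Since we do not use it, Theorem \ref{thm:main} also covers the projected Dirichlet distributions simulated in \cite{qi}, whose supports contain the origin.
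\end{rem}

\section{Discussion}\label{sec:disc}

The proof uses a single property of the omnibus embedding, namely that $\|\bZ\bZ^T-\Xb\,\Xb^T\|=O(m\sqrt s)$.
It therefore applies to any rank-$d$ joint embedding that is computed from the seed subgraphs and has this property.
It also shows that each vertex has its true partner as its unique nearest neighbor in every other graph, so the same guarantee holds if step iv is replaced by a nearest-neighbor search.

The variant of \oo{} with $\lambda>0$ also fits the edges among the unseeded vertices.
It is covered neither by the theorem of \cite{qi} nor by ours.
In that variant the embedded vertices are no longer independent given the seeds, and a further argument would be needed.

\appendices
\section{Proofs of main results}

We rely on two classical inequalities.
\begin{itemize}
\item \emph{Hoeffding} \cite[Theorem 2]{hoeffding}.
Let $g$ be a sum of independent centered random variables, confined to intervals whose squared lengths sum to at most $V$.
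Then $\PP(|g|>t)\le2e^{-2t^2/V}$ for all $t\ge0$.
\item \emph{Weyl} \cite[Corollary III.2.6]{bhatia}.
For symmetric matrices $\bG,\bG'$ of the same size, $|\lambda_k(\bG)-\lambda_k(\bG')|\le\|\bG-\bG'\|$ for every $k$.
\end{itemize}

\vspace{2mm}
\noindent\textbf{Proof road map:}
Lemma \ref{lem:seed} is the textbook net argument \cite[Section 4.4]{vershynin}, included for completeness.
Lemma \ref{lem:alg} comes from multiplying the approximation $\bZ\bZ^T\approx\Xb\,\Xb^T$ by a right inverse of $\Xb^T$.
For Theorem \ref{thm:main}, we show that all $m$ embeddings of an unseeded vertex $v$ lie within a random distance $r_v$ of $\bR X_v$, where $r_v$ is of order $s^{-1/2}$.
The other unseeded latent positions are independent of $(X_v,r_v)$, and so are unlikely to fall that close to $X_v$.

\subsection{Proof of Lemma \ref{lem:seed}}

A maximal $1/4$-separated subset $\mathcal N$ of the unit sphere of $\R^k$ has at most $9^k$ points, since the open balls of radius $1/8$ around them are disjoint and lie in a ball of radius $9/8$.
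Let $\bG$ be a symmetric $k\times k$ matrix.
Moving a unit vector $z$ to the nearest point of $\mathcal N$ changes $z^T\bG z$ by at most $\|\bG\|/2$, so $\|\bG\|\le2\max_{z\in\mathcal N}|z^T\bG z|$.
Hence, if each $z^T\bG z$ satisfies the hypothesis of Hoeffding's inequality with the same $V$, then
\[
\PP(\|\bG\|>t)\le2\cdot9^ke^{-t^2/(2V)}.
\]

First take $\bG=\Xt^T\Xt-s\,\EE(X_1X_1^T)$.
The form $z^T\bG z$ is the centered sum of the $s$ variables $(z^TX_a)^2\in[0,1]$, so we may take $V=s$.
Thus $\|\bG\|\le\kappa s/2$, and with it $\sigma_d(\Xt)^2\ge\kappa s/2$, except with probability at most $2\cdot9^de^{-\kappa^2s/8}$.

Next condition on $\Xt$ and take $\bG=\At^{(i)}-\EE(\At^{(i)}\mid\Xt)$.
Now $z^T\bG z=\sum_{a<b}2z_az_bG_{ab}$ and $\sum_{a<b}4z_a^2z_b^2\le2$, so we may take $V=2$.
Thus $\|\bG\|\le4\sqrt s$ except with probability at most $2\cdot9^se^{-4s}\le e^{-s}$.
The matrix $\Xt\Xt^T-\EE(\At^{(i)}\mid\Xt)$ is diagonal with norm at most $1$, and a union bound over $i$ finishes the proof. \qed

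\subsection{Proof of Lemma \ref{lem:alg}}

Put $\eta=5m\sqrt s$, so that $\eta\le\kappa s/8$ by the hypothesis on $s$.
By Eq.~\ref{eq:good}, the matrix $\bM-\Xb\,\Xb^T$ is an $m\times m$ array of blocks of norm at most $5\sqrt s$, so its norm is at most $\eta$.
The matrix $\Xb\,\Xb^T$ has rank $d$, and its nonzero eigenvalues are at least $m\kappa s/2\ge4\eta$.
By Weyl's inequality, $\bM$ has $d$ eigenvalues that are at least $3\eta$, and its other eigenvalues lie in $[-\eta,\eta]$.
The embedding selects the former, so $\|\bM-\bZ\bZ^T\|\le\eta$.
Therefore
\[
\bZ\bZ^T=\Xb\,\Xb^T+\Delta,\qquad\text{where }\|\Delta\|\le2\eta\le\kappa s/4.
\]
Since $\bZ_i\bZ_i^T-\Xt\Xt^T$ is a diagonal block of $\Delta$, Weyl's inequality gives $\sigma_d(\bZ_i)^2\ge\kappa s/2-\kappa s/4=\kappa s/4$.

Let $\bH=(\Xb^\dagger)^T$, so that $\Xb^T\bH=\bI_d$ and $\|\bH\|^2\le2/(m\kappa s)$.
Define $\bR=\bZ^T\bH$.
Then
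\begin{equation}\label{eq:key}
\bZ\bR=\Xb+\Delta\bH\qquad\text{and}\qquad\bR^T\bR=\bI_d+\bH^T\Delta\bH.
\end{equation}
The two claims about $\bR$ follow, because
\[
\|\Delta\bH\|\le10m\sqrt s\,\sqrt{\frac{2}{m\kappa s}}\le15\sqrt{\frac m\kappa}
\qquad\text{and}\qquad
\|\bH^T\Delta\bH\|\le\frac{\kappa s}{4}\cdot\frac{2}{m\kappa s}\le\frac12.
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Condition on values of $\Xt,\At^{(1)},\dots,\At^{(m)}$ that satisfy Eq.~\ref{eq:good}.
This fixes $\bZ$ and the matrix $\bR$ of Lemma \ref{lem:alg}.
For $v\in\cU$, let $b_v^{(i)}\in\{0,1\}^s$ list the edges from $v$ to the seeds in $\bA^{(i)}$, so that the embedding of $v$ in graph $i$ is $\Yh_v^{(i)}=\bZ_i^\dagger b_v^{(i)}$.
Stack the $b_v^{(i)}$ into $b_v\in\R^{ms}$ and write $b_v=\Xb X_v+\xi_v$.
None of these edges lies in a seed subgraph.
Hence, under the conditioning, the pairs $(X_v,b_v)$ are independent, $X_v\sim F$, and given $X_v$ the coordinates of $\xi_v$ are independent centered Bernoulli variables.

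\vspace{2mm}
\noindent\emph{The error at one vertex.}
Let $\bL=\bZ_1^\dagger\oplus\dots\oplus\bZ_m^\dagger$.
By Lemma \ref{lem:alg}, $\|\bL\|\le\ell:=2/\sqrt{\kappa s}$.
The $i$-th block of the vector $\bL(b_v-\bZ\bR X_v)$ is $\Yh^{(i)}_v-\bR X_v$.
So, for every $i$,
\begin{equation}\label{eq:r}
\|\Yh^{(i)}_v-\bR X_v\|\le r_v:=\|\bL\xi_v+\bL(\Xb-\bZ\bR)X_v\|\le\|\bL\xi_v\|+15\ell\sqrt{m/\kappa}.
\end{equation}
The rows of $\bL$ have norm at most $\ell$.
Given $X_v$, Hoeffding's inequality therefore applies with $V=\ell^2$ to each of the $md$ coordinates $g$ of $\bL\xi_v$, and
\[
\EE g^{2d}=\int_0^\infty d\,t^{d-1}\,\PP(g^2>t)\,\mathrm{d}t\le2\,d!\,(\ell^2/2)^d\le(d\ell^2)^d.
\]
By convexity, $\EE\|\bL\xi_v\|^{2d}\le(md)^d(d\ell^2)^d=(d\ell\sqrt m)^{2d}$.
Minkowski's inequality and $\kappa\le1/d$ now give
\begin{equation}\label{eq:moment}
(\EE r_v^d)^{1/d}\le d\ell\sqrt m+15\ell\sqrt{m/\kappa}\le\frac{32}{\kappa}\sqrt{\frac{dm}{s}}.
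\end{equation}

\noindent\emph{Close pairs.}
For $w\ne v$ in $\cU$, the position $X_w$ is independent of $(X_v,r_v)$.
By part ii of Assumption \ref{ass} and Eq.~\ref{eq:moment},
\begin{equation}\label{eq:pairs}
\PP\big(\|X_v-X_w\|\le6r_v\text{ for some }v\ne w\big)\le\sum_{v\ne w}c_d\,\EE\big[(6r_v)^d\big]\le c_d\,u^2\left(\frac{200}{\kappa}\sqrt{\frac{dm}{s}}\right)^d,
\end{equation}
where $(v,w)$ ranges over ordered pairs in $\cU$.

\vspace{2mm}
\noindent\emph{The assignment.}
Suppose that there is no such pair.
Since $\sigma_d(\bR)\ge1/\sqrt2>2/3$, we have $\|\bR X_v-\bR X_w\|>4\max(r_v,r_w)$ whenever $v\ne w$.
By Eq.~\ref{eq:r}, for all $i,j\in[m]$,
\[
\|\Yh_v^{(i)}-\Yh_w^{(j)}\|>4\max(r_v,r_w)-r_v-r_w\ge2r_v\ge\|\Yh_v^{(i)}-\Yh_v^{(j)}\|.
\]
Thus every row of the matrix $\bC_0=\big[\|\Yh_v^{(i)}-\Yh_w^{(j)}\|^2\big]_{v,w\in\cU}$ has its unique minimum on the diagonal.
The algorithm sees the same points in shuffled order, so $\bC^{(i,j)}=\bQ^{(i)}\bC_0(\bQ^{(j)})^T$.
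Consequently $\tr(\bC^{(i,j)}\bQ)=\tr\big(\bC_0(\bQ^{(j)})^T\bQ\bQ^{(i)}\big)$ is minimal exactly when $(\bQ^{(j)})^T\bQ\bQ^{(i)}=\bI_u$, which is Eq.~\ref{eq:success}.
Adding the exceptional probabilities in Lemma \ref{lem:seed} and Eq.~\ref{eq:pairs} gives Eq.~\ref{eq:main}. \qed

\end{document}
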